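\documentclass[smallextended,envcountsect,envcountsame]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\spnewtheorem{assumption}[theorem]{Assumption}{\bfseries}{\rmfamily}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\argmin}{argmin}

\title{Sign Flows on Generic Nonconvex Objectives: Uniqueness, Finite Switching, and Saddle Avoidance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The continuous-time model of Sign Gradient Descent (SignGD) is a differential inclusion. On a nonconvex objective, its trajectories can merge, branch, and be captured by a saddle, even from an open set of initial points. We prove that branching and capture are exceptional. The result holds in every dimension, for every polyhedral norm, for a residual set of smooth objectives, and for almost every initial point. Under these conditions, the norm-constrained flow has exactly one trajectory, and it switches finitely often on bounded time intervals. Its velocity is the steepest direction of least curvature. If the trajectory is bounded, it stops in finite time at a nondegenerate local minimizer. The main step is to show that a possibly nonconvex quadratic program, which governs each switch, has a single stationary point. Under the same conditions, SignGD, its face-aware and momentum variants, and full-batch RMSprop and Adam (with $\beta_1\le\beta_2$ and a suitably vanishing offset) all have the same small-step limit. For arbitrary norms, including the spectral norm, we prove almost-everywhere uniqueness on nonsingular quadratics.
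\end{abstract}
\keywords{Sign gradient descent \and differential inclusions \and sliding modes \and chattering \and nonconvex optimization \and genericity}

\section{Introduction}

SignGD minimizes a differentiable function $f$ by the iteration
\[
x_{k+1}=x_k-\eta_k\sign(\nabla f(x_k)).
\]
Leplat, Mayorga, Hildebrand, and Gasnikov~\cite{LMHG} study it through the \emph{norm-constrained flow}
\begin{equation}\label{eq:flow}
\dot x(t)\in\V(x(t)),\qquad \V(x):=\argmin_{\|v\|\le1}\ip{\nabla f(x)}{v}.
\end{equation}
The $\ell_\infty$ norm gives the sign flow, and the $\ell_1$ norm gives the flow of greedy coordinate descent. They prove existence of trajectories and an energy identity, and they distinguish crossing from sliding on one regular switching hypersurface. They point out that Filippov theory does not exclude infinitely many switches in finite time, and that the realized sliding velocity depends on higher-order information.

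This leaves open whether~\eqref{eq:flow} predicts what the algorithms do. For general discontinuous systems, sliding on an intersection of switching surfaces is ambiguous, and branching and chattering can survive all small perturbations. Sliding also collapses open sets onto sets of lower dimension. The usual argument that almost every trajectory misses a given null set, such as the stable set of a saddle, is therefore unavailable.

We show that the gradient structure removes these difficulties for generic objectives. Our contributions are the following.
\begin{itemize}
\item \textbf{A unique continuation at each nondegenerate switch.} When a sliding trajectory meets one more switching surface, its possible velocities are the stationary points of a quadratic program. The program need not be convex. We show that the existence of the incoming trajectory forces it to have exactly one stationary point (Lemma~\ref{lem:qp}).
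\item \textbf{The generic flow.} For a polyhedral norm, a generic $C^\infty$ objective, and almost every initial point, the trajectory is unique and does not chatter. Its velocity minimizes $\ip{\nabla^2f(x)v}{v}$ over $\V(x)$. If it is bounded, it reaches a nondegenerate local minimizer in finite time (Theorem~\ref{thm:main}). Two planar polynomials show that genericity is needed for uniqueness and for saddle avoidance.
\item \textbf{One limit for many algorithms.} Under the same assumptions, every method with small, nearly steepest steps follows this trajectory. If it is bounded, and the steps and errors vanish while the steps have infinite sum, the method converges to its endpoint (Theorem~\ref{thm:alg}). Full-batch RMSprop and Adam with $\beta_1\le\beta_2$ and a suitably vanishing offset have the same limit on bounded time intervals (Corollary~\ref{cor:adam}).
\item \textbf{Arbitrary norms on quadratics.} For every norm and every nonsingular quadratic, uniqueness and saddle avoidance hold from almost every initial point (Theorem~\ref{thm:quad}).
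\end{itemize}

\subsection{Notation and Assumptions}

We write $B$ for the unit ball of $\|\cdot\|$ on $\R^d$, $\|\cdot\|_*$ for the dual norm, and $|\cdot|$ for the Euclidean norm. The first three derivatives of $f$ are $g=\nabla f$, $H=\nabla^2f$, and $K=D^3f$.

\begin{assumption}[Smoothness]\label{ass:smooth}
The objective belongs to $C^\infty(\R^d)$.
\end{assumption}

\begin{assumption}[Polyhedral geometry, except in Section~\ref{sec:quad}]\label{ass:poly}
The ball $B$ is a polytope.
\end{assumption}

We give $C^\infty(\R^d)$ the Whitney topology. A set is \emph{residual} if it contains a countable intersection of open dense sets. Such a set is dense.

A \emph{trajectory} is an absolutely continuous solution of~\eqref{eq:flow}. Trajectories exist on $[0,\infty)$ from every point and satisfy~\cite{LMHG}
\begin{equation}\label{eq:energy}
\tfrac{d}{dt}f(x(t))=-\|g(x(t))\|_*\qquad\text{for a.e. }t.
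\end{equation}
There is \emph{no branching at $p$} if any two trajectories from $p$ agree for small $t$.

Faces of $B$ are nonempty and include $B$ itself. For a face $F$, let $L_F$ be the linear space parallel to $\aff F$, and let $\ri F$ be its relative interior. If $F$ is proper, then $0\notin\aff F$ and $\dim\spn F=\dim F+1$. The set $\V(x)$ is a face, and it equals $B$ exactly at critical points. Comparing the finitely many vertices gives
\begin{equation}\label{eq:usc}
g(x)\perp L_{\V(x)},\qquad \V(y)\subseteq\V(x)\quad\text{for all $y$ near $x$}.
\end{equation}
For the sign flow, $L_{\V(x)}$ is spanned by the coordinates with $\partial_if(x)=0$.

\section{Related Work}

\paragraph{Sign methods and their flows.}
Bernstein et al.~\cite{Bernstein} analyze stochastic sign descent, and Balles et al.~\cite{Balles} develop its $\ell_\infty$ geometry. Ma et al.~\cite{Ma} connect RMSprop and Adam with the sign flow. On nonconvex objectives, the standard guarantees in general norms concern stationarity, or function values under a Polyak--\L{}ojasiewicz inequality; see~\cite{RQ} for a recent account. They do not say which critical point is approached. For least squares, the $\ell_1$ flow is the infinitesimal forward stagewise path~\cite{Hastie}.

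\paragraph{Uniqueness and chattering.}
The inclusion~\eqref{eq:flow} is a doubly nonlinear evolution equation. Classical uniqueness results for such equations use convexity of the energy~\cite{CV,MT}. Lemma~\ref{lem:unique} is a local form of the argument of Mielke and Theil~\cite{MT}. Pang and Shen~\cite{PS} exclude accumulation of switches for analytic systems under a strong regularity condition. Outside these settings, sliding on intersections is ambiguous~\cite{AS}, two-fold singularities produce nondeterministic dynamics~\cite{CJ}, and Fuller chattering is structurally stable in optimal control~\cite{Kupka}.

\paragraph{Generic behavior.}
Lee et al.~\cite{Lee} prove that gradient descent avoids strict saddles from almost every point, using invertibility of the iteration. Example~\ref{ex:saddle} shows that the corresponding statement for the sign flow is false. The closest analogue of our main theorem is due to Swenson, Murray, and Kar~\cite{SMK}. They prove almost-everywhere uniqueness and convergence to pure equilibria for best-response dynamics in generic potential games. Their potentials are multilinear, and their proof controls the loss of volume. In our setting, attracting sliding occurs in every codimension and destroys volume in finite time.

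\paragraph{Positioning.}
To our knowledge, generic uniqueness, finite switching, and saddle avoidance have not been established for the nonconvex sign flow. Positive curvature along the sliding directions, which earlier uniqueness arguments assume, is here a conclusion.

\section{Local Theory of Sliding and Switching}\label{sec:local}

\subsection{Sliding on a Face}

\begin{lemma}[Uniqueness on a positively curved face]\label{lem:unique}
Let $H(p)$ be positive definite on $L_F$. Two trajectories from $p$ whose velocities lie in $F$ for a.e. small $t$ agree for small $t$. In particular, there is no branching at $p$ if $H(p)$ is positive definite on $L_{\V(p)}$.
\end{lemma}
\begin{proof}
Call the trajectories $x,y$, and put $q=\ip{g(x)-g(y)}{x-y}$. Both $H(x)(x-y)$ and $H(y)(x-y)$ equal $g(x)-g(y)+O(|x-y|^2)$. Since velocities are bounded,
\begin{equation}\label{eq:q}
\dot q=2\ip{g(x)-g(y)}{\dot x-\dot y}+O(|x-y|^2).
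\end{equation}
The inner product is nonpositive because $\dot x\in\V(x)$ and $\dot y\in\V(y)$. Moreover, $x-y\in L_F$, so $q\ge c|x-y|^2$ for small $t$, with $c>0$. Hence $\dot q\le Cq$ and $q(0)=0$, which gives $q=0$.\qed
\end{proof}

Let $F$ be a proper face. Wherever $H(x)$ is positive definite on $L_F$, let $v_F(x)$ minimize $\ip{H(x)v}{v}$ over $\aff F$. This vector depends smoothly on $x$ and is characterized by
\[
v_F(x)\in\aff F,\qquad H(x)v_F(x)\perp L_F.
\]
Thus the equation $\dot x=v_F(x)$ preserves the condition $g(x)\perp L_F$. For the sign flow with sliding coordinates $S$, the velocity is $v_{S^c}=-\sign(g_{S^c})$ and $v_S=H_{SS}^{-1}H_{SS^c}\sign(g_{S^c})$.

We call $x$ \emph{$F$-regular} if $\V(x)=F$, $H(x)$ is positive definite on $L_F$, and $v_F(x)\in\ri F$. For a vertex $F$, only the first condition matters. An \emph{$F$-arc} is a solution of $\dot x=v_F(x)$, on an open time interval, that consists of $F$-regular points. It solves~\eqref{eq:flow}. By~\eqref{eq:usc}, an $F$-arc passes through every $F$-regular point. By Lemma~\ref{lem:unique}, there is no branching at such a point.

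Suppose also that $F$ is a facet of a face $G$. Fix $n_0=u-u'$ with $u\in G\setminus F$ and $u'\in F$. Let $n(x)$ be the unique vector in $n_0+L_F$ with $H(x)n(x)\perp L_F$, and set
\[
\psi(x):=\ip{H(x)v_F(x)}{n(x)}=\ip{H(x)v_F(x)}{n_0}.
\]

\begin{lemma}[Derivatives along a sliding motion]\label{lem:der}
Along a solution of $\dot x=v:=v_F(x)$,
\[
\tfrac{d}{dt}\ip{Hv}{v}=K[v,v,v],\qquad
\tfrac{d}{dt}\ip{g}{n_0}=\psi,\qquad
\tfrac{d}{dt}\psi=K[v,v,n].
\]
\end{lemma}
\begin{proof}
Differentiate. The terms containing $\dot v$ or $\dot n$ vanish, because these vectors lie in $L_F$, whereas $Hv$ and $Hn$ are orthogonal to $L_F$.\qed
\end{proof}

\subsection{Degenerate Derivatives}

We now list the coincidences that the analysis must avoid. In this subsection, $H$ and $K$ range over all symmetric bilinear and trilinear forms.

For $k=1,2$, let $\mathcal D_k$ be the set of $H$ for which there are a proper face $F$, a point $v\in\aff F$, and faces $G,G'$ such that
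\[
Hv\perp L_G+L_{G'},\qquad \dim(L_G+L_{G'})\ge\dim F+k.
\]
Let $\Sigma_0$ be the set of all pairs $(H,K)$. Let $\Sigma_1$ consist of the pairs for which $H\in\mathcal D_1$, or the restriction of $H$ to some nonzero $L_G$ is singular. Let $\Sigma_2$ consist of the pairs satisfying at least one of the following conditions.
\begin{itemize}
\item[(a)] $H\in\mathcal D_2$.
\item[(b)] There are a proper face $G$ and a unit vector $w\in L_G$ with $Hw\perp\spn G$.
\item[(c)] There are a proper face $G$, a facet $F$ of $G$, a point $v\in\aff F$, and a unit vector $w\in L_G$ with $Hv\perp L_G$, $Hw\perp L_F$, and $K[v,v,w]=0$.
\end{itemize}

\begin{lemma}[Codimension of the degeneracies]\label{lem:codim}
Each $\Sigma_k$ is semialgebraic and has codimension at least $k$. If $(H,K)\notin\Sigma_2$ and $G$ is a proper face, then at most one $v\in\aff G$ satisfies $Hv\perp L_G$.
\end{lemma}
\begin{proof}
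The sets are finite unions of projections of semialgebraic sets. If a witness ranges over a set of dimension $r$ and imposes at least $r+k$ independent linear conditions, the projection has codimension at least $k$. We use that $H\mapsto Hv$ is onto for $v\ne0$.

For $\mathcal D_k$, there are $\dim F$ parameters and at least $\dim F+k$ conditions. Singularity on $L_G$ is a nontrivial polynomial equation. In (b), there are $\dim G-1$ parameters and $\dim G+1$ conditions. In (c), with $m=\dim F$, there are $2m$ parameters and $(m+1)+m+1$ conditions. These are independent: since $v\notin L_G$, the first group does not involve the block of $H$ on $L_G\times L_G$, while the second involves only that block.

Finally, suppose that $v\ne v'$ both have the stated property. Then $w=v-v'\in L_G$ satisfies $Hw\perp L_G$ and $\ip{Hw}{v}=\ip{w}{Hv}=0$. After normalization, this is (b).\qed
\end{proof}

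\subsection{Entering a Larger Face}

When a trajectory meets a new switching surface, its optimal face $F$ grows to a face $G$ of one more dimension. The Hessian may be indefinite on $L_G$, so Lemma~\ref{lem:unique} need not apply. The next lemma replaces convexity.

We call $u\in G$ \emph{stationary} if $\ip{Hu}{u'-u}\ge0$ for all $u'\in G$.

\begin{lemma}[A quadratic program with one stationary point]\label{lem:qp}
Let $F$ be a facet of $G$, and let the symmetric matrix $H$ be positive definite on $L_F$. Suppose that some $v^-\in F$ satisfies
\begin{equation}\label{eq:incoming}
Hv^-\perp L_F,\qquad \ip{Hv^-}{u-v^-}<0\quad\text{for all }u\in G\setminus F.
\end{equation}
Then $G$ has exactly one stationary point $v^+$. It is the unique minimizer of $\ip{Hu}{u}$ over $G$, and $v^+\notin F$.
\end{lemma}
\begin{proof}
A minimizer exists and is stationary. No $u\in F$ is stationary. Indeed, testing such a point against $v^-$ gives $\ip{H(u-v^-)}{u-v^-}\le0$, so $u=v^-$. But $v^-$ is not stationary, by~\eqref{eq:incoming}.

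Let $u_1,u_2$ be stationary. Put $w_i=u_i-v^-$ and $\tau_i=-\ip{Hv^-}{w_i}>0$, ordered so that $\theta:=\tau_1/\tau_2\le1$. Write $a_{ij}=\ip{Hw_i}{w_j}$. Testing $u_2$ against $u_1$, $u_1$ against $u_2$, and $u_1$ against $v^-$ gives
\[
a_{22}-a_{12}\le\tau_2-\tau_1,\qquad
a_{11}-a_{12}\le\tau_1-\tau_2,\qquad
a_{11}\le\tau_1.
\]
The kernel of $\ip{Hv^-}{\cdot}$ on $L_G$ is $L_F$, so $z:=\theta w_2-w_1\in L_F$. Therefore
\begin{align*}
0\le\ip{Hz}{z}
&=\theta^2(a_{22}-a_{12})+\theta(2-\theta)(a_{11}-a_{12})+(1-\theta)^2a_{11}\\
&\le-2\theta(1-\theta)(\tau_2-\tau_1)+(1-\theta)^2\tau_1
=-(1-\theta)^2\tau_1.
\end{align*}
Hence $\theta=1$ and $z=0$, that is, $u_1=u_2$.\qed
\end{proof}

\begin{proposition}[Entry]\label{prop:entry}
Let an $F$-arc end at $p$. Suppose that $H=H(p)$ is positive definite on $L_F$, that $F$ is a facet of $G=\V(p)$, and that $(H,K(p))\notin\Sigma_1$. Then $v^-=v_F(p)$ satisfies~\eqref{eq:incoming}, and there is no branching at $p$. Let $v^+$ be given by Lemma~\ref{lem:qp}.
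\begin{itemize}
\item[(i)] If $G=B$, then $H$ is positive definite and the trajectory stays at $p$.
\item[(ii)] Otherwise, let $F^+$ be the face with $v^+\in\ri F^+$. Then $F^+\not\subseteq F$, $H$ is positive definite on $L_{F^+}$, and an $F^+$-arc leaves $p$ with velocity $v^+$.
\end{itemize}
\end{proposition}
\begin{proof}
Let the arc reach $p$ at time $0$, and take $u\in G\setminus F$. The function $\ip{g(x(t))}{u-v^-}$ is positive for $t<0$ and vanishes at $0$. Its left derivative $\ip{Hv^-}{u-v^-}$ is thus nonpositive. Equality would give $Hv^-\perp L_G$, and hence $H\in\mathcal D_1$. This proves~\eqref{eq:incoming}.

If $G=B$, then $0$ is stationary. By Lemma~\ref{lem:qp}, it is the unique minimizer of $\ip{Hu}{u}$ on $B$. Thus $H$ is positive definite, and Lemma~\ref{lem:unique} completes (i).

Now let $G$ be proper. Since $v^+$ is a minimizer, $H$ is positive semidefinite on $L_{F^+}$. It is nonsingular there, hence positive definite. The minimizers of $\ip{Hv^+}{\cdot}$ over $G$ form a face containing $F^+$. Since $H\notin\mathcal D_1$, this face is no larger:
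\begin{equation}\label{eq:strict}
\argmin_{u\in G}\ip{Hv^+}{u}=F^+.
\end{equation}
In particular, $v^+=v_{F^+}(p)$. The solution of $\dot x=v_{F^+}(x)$ from $p$ has $g(x(t))\perp L_{F^+}$ and $g(x(t))=g(p)+tHv^++o(t)$. By~\eqref{eq:usc} and~\eqref{eq:strict}, it is an $F^+$-arc for small $t>0$.

It remains to exclude other trajectories, about which we assume no regularity. Let $x$ be any trajectory from $p$. For small $t>0$, we have $\dot x\in G$, and so $u(t):=(x(t)-p)/t\in G$. Since $g(p)\perp L_G$, the velocity $\dot x$ minimizes a form $\ip{Hu+O(t)}{\cdot}$ over $G$. Define
\[
\phi(u)=\tfrac12\ip{Hu}{u},\qquad \Gamma(u)=\max_{u'\in G}\ip{Hu}{u-u'}.
\]
The function $\Gamma$ is continuous and nonnegative on $G$, and its only zero is $v^+$. From $t\dot u=\dot x-u$, we obtain
\[
\tfrac{d}{dt}\phi(u(t))\le-\frac{\Gamma(u(t))}{t}+C.
\]
This is the usual Lyapunov estimate for Frank--Wolfe or best-response dynamics, in the time variable $\log t$. Since $\phi$ is bounded, $\phi(u(t))$ has a limit as $t\downarrow0$, and $\Gamma(u(t))/t$ is integrable near $0$. Consequently, $u(t_j)\to v^+$ along some sequence $t_j\downarrow0$. The limit of $\phi(u(t))$ is then $\min_G\phi$, which forces $u(t)\to v^+$.

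By~\eqref{eq:strict}, $\V(x(t))\subseteq F^+$ for small $t>0$. Lemma~\ref{lem:unique}, applied to $F^+$, shows that there is no branching.\qed
\end{proof}

\subsection{Leaving a Face}

The other event occurs when the sliding velocity reaches the boundary of its face.

\begin{proposition}[Exit]\label{prop:exit}
Let a $G$-arc end at $p$. Suppose that $\V(p)=G$, that $H(p)$ is positive definite on $L_G$, and that $v_G(p)\in\ri F$ for a facet $F$ of $G$. If $(H(p),K(p))\notin\Sigma_2$, then there is no branching at $p$, and an $F$-arc leaves $p$ with velocity $v_G(p)$.
\end{proposition}
\begin{proof}
Lemma~\ref{lem:unique} excludes branching. Near $p$, the characterization of $v_G$ gives
\[
v_G=v_F-\frac{\psi}{\ip{Hn}{n}}\,n.
\]
Thus $\psi(p)=0$ and $v_F(p)=v_G(p)=:v$. On the incoming arc, $v_G\in\ri G$, so $\psi<0$. By Lemma~\ref{lem:der}, the derivative of $\psi$ at $p$ in the direction $v$ is $K(p)[v,v,n(p)]$. It is therefore nonnegative. It is nonzero because (c) fails.

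Along the solution of $\dot x=v_F(x)$ from $p$, we now have $\psi>0$ for small $t>0$. Hence $\ip{g}{n_0}>0$, while $g\perp L_F$. By~\eqref{eq:usc}, $\V(x(t))=F$, and the solution is an $F$-arc.\qed
\end{proof}

\section{The Flow of a Generic Objective}\label{sec:generic}

\subsection{Counting Conditions along a Trajectory}

The displacement along an $F$-arc lies in $\spn F$, whatever the objective is. We can therefore describe a sequence of switches by semialgebraic conditions on finitely many jets, without solving the sliding equations.

For $e\in\{0,1\}$, write $q\to_e p$ if there are faces $F,G$ and $k\in\{0,1,2\}$ such that
\begin{equation}\label{eq:arrow}
\begin{gathered}
p-q\in\spn F,\qquad g(p)\perp L_G,\qquad (H(p),K(p))\in\Sigma_k,\\
\dim G-\dim\spn F+k\ge e.
\end{gathered}
\end{equation}
Ordinary switches will satisfy $\to_0$, and exceptional ones $\to_1$. Let $N_f$ be the set of points $p_0$ for which either $\V(p_0)$ is not a vertex, or there is a chain of distinct points
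\[
p_0\to_0p_1\to_0\cdots\to_0p_{m-1}\to_1p_m,\qquad m\ge1.
\]
Let $\mathcal G$ be the set of Morse functions $f\in C^\infty(\R^d)$ for which $N_f$ has Hausdorff dimension at most $d-1$. In particular, $N_f$ is then Lebesgue null.

We use the multijet transversality theorem~\cite[Theorem~II.4.13]{GG}. For every submanifold $W$ of the space of $3$-jets at $m+1$ distinct points, the functions whose multijet map is transverse to $W$ form a residual set.

\begin{lemma}[Genericity]\label{lem:generic}
The set $\mathcal G$ is residual. Moreover, let $f_0\in C^\infty(\R^d)$ and $\varepsilon>0$, and let $c_\alpha$ be independent and uniform on $[-\varepsilon,\varepsilon]$, for all multi-indices $\alpha$. Then $f_0+\sum_\alpha c_\alpha x^\alpha/\alpha!$ belongs to $\mathcal G$ almost surely.
\end{lemma}
\begin{proof}
For fixed $q$, the three conditions in the first line of~\eqref{eq:arrow} concern separate coordinates of the jet at $p$. By Lemma~\ref{lem:codim}, their total codimension is at least
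\[
(d-\dim\spn F)+\dim G+k\ge d+e.
\]
The multijets of chains with $m$ links thus form a semialgebraic set of codimension at least $dm+1$. For $m=0$, use instead the condition that $g(p_0)$ is orthogonal to an edge, which has codimension one.

Partition each of these sets into finitely many smooth submanifolds. For a residual set of Morse functions, all the corresponding multijet maps are transverse to these submanifolds. Their preimages have dimension at most $d(m+1)-(dm+1)=d-1$. The set $N_f$ is covered by the projections of these countably many manifolds.

For the second statement, fix $m$ and condition on the coefficients of degree greater than $4m+3$. Polynomials of degree at most $4m+3$ realize arbitrary $3$-jets at $m+1$ distinct points: use sums of cubics multiplied by $\prod_{j\ne i}|x-p_j|^4$. The multijet is therefore a submersion as a function of the points and the remaining coefficients. Parametric transversality~\cite[Section~II.4]{GG} gives each required transversality for almost every choice of these coefficients. The same argument gives the Morse property.\qed
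\end{proof}

\subsection{Uniqueness, Finite Switching, and Saddle Avoidance}

\begin{theorem}[The generic norm-constrained flow]\label{thm:main}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:poly}, let $f\in\mathcal G$ and $x_0\notin N_f$.
\begin{itemize}
\item[(i)] \textbf{Uniqueness.} Exactly one trajectory $x:[0,\infty)\to\R^d$ starts at $x_0$.
\item[(ii)] \textbf{No chattering.} On every bounded time interval, the face $\V(x(t))$ changes finitely many times. Between changes, $x$ is smooth and $\nabla^2f(x)$ is positive definite on $L_{\V(x)}$.
\item[(iii)] \textbf{Selection rule.} At every $t\ge0$, the right derivative of $x$ is the unique minimizer of $\ip{\nabla^2f(x(t))v}{v}$ over $v\in\V(x(t))$.
\item[(iv)] \textbf{Saddle avoidance.} Any critical point met by $x$ has a positive definite Hessian. If $x$ is bounded, for instance if $f$ is coercive, then $x$ reaches such a point in finite time and stays there.
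\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: continuation through one event.}
Set $t_0=0$ and $p_0=x_0$. Since $\V(x_0)$ is a vertex, an arc leaves $p_0$. Suppose that we have constructed a trajectory through points $p_i=x(t_i)$ with $p_0\to_0\cdots\to_0p_m$, and that an $F$-arc leaves $p_m$. Extend it to its maximal interval $(t_m,t_{m+1})$. If $t_{m+1}=\infty$, the construction ends.

Otherwise, put $p=p_{m+1}=x(t_{m+1})$ and $G=\V(p)$. Then $G\supseteq F$ and $p-p_m\in\spn F$. By~\eqref{eq:energy}, the points $p_0,\ldots,p_{m+1}$ are distinct. Since $x_0\notin N_f$, the relation $p_m\to_1p$ fails. In particular,
\[
(H(p),K(p))\notin\Sigma_2.
\]
Let $v\in F$ be a cluster point of the velocity at the end of the arc. Then $H(p)v\perp L_F$, and $H(p)$ is positive semidefinite on $L_F$. If $w\ne0$ were in the kernel of this restriction, $v$ and $v+w$ would contradict Lemma~\ref{lem:codim}. Hence $H(p)$ is positive definite on $L_F$, and $v=v_F(p)$.

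Suppose first that $G\ne F$. Then $p_m\to_0p$. The failure of $p_m\to_1p$ forces $\dim G=\dim F+1$ and $(H(p),K(p))\notin\Sigma_1$. Proposition~\ref{prop:entry} either provides the next arc or stops the trajectory at a nondegenerate local minimizer.

Suppose next that $G=F$. By maximality, $p$ is not $F$-regular, so $v\in\ri F'$ for some face $F'\subsetneq F$. Thus $H(p)\in\mathcal D_1$ and $p_m\to_0p$. Since $H(p)\notin\mathcal D_2$, the face $F'$ is a facet of $F$. Proposition~\ref{prop:exit} provides the next arc.

\smallskip\noindent\emph{Step 2: at an accumulation of events, the velocity converges.}
Suppose, for a contradiction, that $t_m\uparrow t_\infty<\infty$. Put $p=\lim p_m$ and $G_\infty=\V(p)$. For large $m$, the velocities after $t_m$ lie in $G_\infty$, so $p-p_m\in\spn G_\infty$. The point $p$ differs from every $p_m$, and $p_m\to_1p$ must fail. Taking both faces in~\eqref{eq:arrow} equal to $G_\infty$, we get
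\[
(\bar H,\bar K):=(H(p),K(p))\notin\Sigma_2.
\]

Let $F_m$ be the face on $(t_m,t_{m+1})$. Call a face \emph{recurrent} if it equals $F_m$ for infinitely many $m$. All $F_m$ with large $m$ are recurrent. For a recurrent $F$, every cluster point $v$ of the velocities on $F$-arcs, as $t\uparrow t_\infty$, satisfies $v\in F$ and $\bar Hv\perp L_F$. By Lemma~\ref{lem:codim}, there is only one such point. Call it $\bar v_F$.

Consider the bounded function $E(t)=\ip{H(x(t))\dot x(t)}{\dot x(t)}$. By Lemma~\ref{lem:der}, its derivative on the arcs is uniformly bounded. It is continuous at exits. At an entry into $G$ with Hessian $H$ and velocities $v^\pm$, Proposition~\ref{prop:entry} gives
\begin{equation}\label{eq:two}
\ip{Hv^-}{u-v^-}\le0\le\ip{Hv^+}{u-v^+}\qquad\text{for all }u\in G.
\end{equation}
There $E$ drops by
\begin{equation}\label{eq:drop}
\ip{Hv^-}{v^--v^+}+\ip{Hv^+}{v^--v^+},
\end{equation}
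and both terms are nonnegative. The drops are therefore summable, so they tend to zero.

We claim that $\bar v_{F_{m-1}}=\bar v_{F_m}$ for all large $m$. Otherwise, pass to a subsequence on which $F_{m-1}$, $F_m$, and $G=\V(p_m)$ are fixed, and the two limits $\bar v^-,\bar v^+$ differ. These events are entries, because the velocity is continuous at exits. In the limit, \eqref{eq:two} still holds and both terms in~\eqref{eq:drop} vanish. Thus both $\bar v^-$ and $\bar v^+$ maximize $\ip{\bar H\bar v^-}{\cdot}$ over $G$, and both minimize $\ip{\bar H\bar v^+}{\cdot}$ over $G$.

Let $G'\subseteq G$ be the smallest face containing these two points. It is proper, and both linear forms are constant on it. Hence $\bar H\bar v^\pm\perp L_{G'}$, contrary to Lemma~\ref{lem:codim}. This proves the claim. All recurrent faces therefore have the same limit velocity $\bar v$.

\smallskip\noindent\emph{Step 3: events cannot accumulate.}
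Let $F$ be the face with $\bar v\in\ri F$. Every recurrent face $G$ contains $F$ and satisfies $\bar H\bar v\perp L_G$. Since $\bar H\notin\mathcal D_2$, at most one recurrent face $G$ differs from $F$, and $F$ is a facet of it. Consecutive faces are different, so the trajectory eventually alternates between $F$ and $G$. Each passage from $G$ to $F$ is an exit, because an entry never leads to a subface.

On a late $F$-arc with end times $t_m,t_{m+1}$, let $y(t)=\ip{g(x(t))}{n_0}$. This function vanishes at both ends, because the adjacent arcs are $G$-arcs. Also $\dot y(t_m)=\psi(p_m)=0$. Applying Rolle's theorem twice, together with Lemma~\ref{lem:der}, gives a point on the arc where $K[v_F,v_F,n]=0$.

Let $w\in L_G$ be a cluster point of $n/|n|$ at these points. Then
\[
\bar H\bar v\perp L_G,\qquad \bar Hw\perp L_F,\qquad \bar K[\bar v,\bar v,w]=0.
\]
This is condition (c), a contradiction. The construction thus defines a trajectory on $[0,\infty)$ satisfying (ii).

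\smallskip\noindent\emph{Step 4: conclusion.}
There is no branching at any point of the constructed trajectory. Another trajectory from $x_0$ therefore has no first time of departure from it, which proves (i). Statement (iii) holds on arcs and at exits by the definition of $v_F$, at entries by Lemma~\ref{lem:qp}, and at rest because the Hessian is positive definite. The construction meets a critical point only in case (i) of Proposition~\ref{prop:entry}.

Finally, suppose that $x$ is bounded and never meets a critical point. By~\eqref{eq:energy}, the Lipschitz function $\|g(x(t))\|_*$ is integrable, so it tends to zero. Since $f$ is Morse, $x(t)$ converges to a single nondegenerate critical point $p$. For large $t$, the gap $\Delta(t)=f(x(t))-f(p)$ satisfies $0<\Delta\le C\|g(x(t))\|_*^2$. Then $\dot\Delta\le-\sqrt{\Delta/C}$, and $\Delta$ vanishes in finite time. This contradiction proves (iv).\qed
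\end{proof}

Filippov solutions of measurable selectors of $\V$ exist and solve~\eqref{eq:flow}~\cite{LMHG}. Under the hypotheses of the theorem, they all coincide, so the tie-breaking rule is irrelevant.

\subsection{Two Examples}

Both examples use the $\ell_\infty$ norm in the plane. They show that a random initial point cannot replace a generic objective.

\begin{example}[Branching from an open set]
Let $f(x)=-x_2(1+x_1^2)$. Then $\dot x_2=1$ and $\partial_1f=-2x_1x_2$. From the open set $|x_1|<-x_2$, every trajectory reaches the line $x_1=0$ and slides to the origin. Afterwards, it can leave that line in either direction at any time.
\end{example}

\begin{example}[A strict saddle reached from an open set]\label{ex:saddle}
Put $u=x_1-x_2$ and
\[
f(x)=P(x_2)+uQ(x_2)+\tfrac12u^2R(x_2),
\]
where $Q(s)=s(s+1)^2$, $R(s)=-1-2s$, and $P'(s)=Q(s)+s$. Near $(-1,-1)$, we have $\partial_2f<0$ and $\partial_{11}f>0$. There $\partial_1f$ vanishes on the curve $u=U(x_2)$, where $U=-Q/R$.

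For $x_2$ slightly below $-1$, we have $-1<U'(x_2)<0$. Since $\dot u=-2$ above the curve and $\dot u=0$ below it, an open set of initial points joins the curve and slides to $(-1,-1)$. By Lemma~\ref{lem:unique}, the continuation is unique. It is the diagonal, because $\nabla f(s,s)=(Q(s),s)$ has negative entries for $-1<s<0$. These trajectories reach the origin, where the Hessian in the variables $(u,x_2)$ is $\left(\begin{smallmatrix}-1&1\\1&2\end{smallmatrix}\right)$.
\end{example}

\section{The Small-Step Limit of Sign-Based Methods}\label{sec:alg}

Consider any method of the form
\begin{equation}\label{eq:method}
y_{k+1}=y_k+\eta_kv_k,\qquad v_k\in B,\qquad
\ip{g(y_k)}{v_k}\le-\|g(y_k)\|_*+\delta_k,
\end{equation}
with $\eta_k,\delta_k\ge0$. Write $s_k=\sum_{j<k}\eta_j$.

\begin{theorem}[A common trajectory and a common minimizer]\label{thm:alg}
Let $f$, $x_0$, and $x$ be as in Theorem~\ref{thm:main}.
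\begin{itemize}
\item[(i)] For all $T,\varepsilon>0$, there is $\delta>0$ with the following property. If $|y_0-x_0|\le\delta$, $s_k\le T$, and $\eta_j,\delta_j\le\delta$ for all $j<k$, then $|y_k-x(s_k)|\le\varepsilon$.
\item[(ii)] Suppose that $x$ is bounded, with endpoint $x^\star$. Then (i) also holds for $T=\infty$. Moreover, $y_k\to x^\star$ whenever $|y_0-x_0|$, $\sup_k\eta_k$, and $\sup_k\delta_k$ are small enough, $\eta_k,\delta_k\to0$, and $\sum_k\eta_k=\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
For (i), we use the standard compactness argument. Take finite runs with $\delta\to0$, interpolate them linearly, and continue each by a trajectory up to time $T$. These curves have velocities in $B$ and satisfy
\[
f(y(T))-f(y(0))\le-\int_0^T\|g(y(t))\|_*\,dt+C\delta.
\]
Every uniform subsequential limit $y$ has $\dot y\in B$ and
\[
\int_0^T\bigl(\ip{g(y)}{\dot y}+\|g(y)\|_*\bigr)\,dt\le0.
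\]
The integrand is nonnegative, so $y$ is a trajectory from $x_0$. By uniqueness, $y=x$. The Arzel\`a--Ascoli theorem now gives (i).

For (ii), put $\Delta=f-f(x^\star)$. On a ball $U$ about $x^\star$ of small radius $r\le\varepsilon$, we have $c|y-x^\star|^2\le\Delta(y)\le C\|g(y)\|_*^2$. For $0<\rho\le cr^2/4$, the set $W_\rho=\{y\in U:\Delta(y)\le\rho\}$ lies in the ball of radius $r/2$. A small step from that ball stays in $U$ and satisfies
\begin{equation}\label{eq:descent}
\Delta(y_{k+1})\le\Delta(y_k)-\eta_k\bigl(\|g(y_k)\|_*-\delta_k-C\eta_k\bigr).
\end{equation}
Let $\eta_k,\delta_k$ be small in terms of $\rho$. If $\Delta(y_k)\ge\rho/2$, the gap decreases by at least a fixed multiple of $\eta_k$. Otherwise, it remains at most $\rho$. Hence $W_\rho$ is invariant.

By (i), once $s_k$ passes the arrival time of $x$, the iterates lie in $W_\rho$. This proves the estimate for $T=\infty$. Under the additional step conditions, the same argument shows that the iterates eventually enter and remain in every smaller $W_\rho$.\qed
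\end{proof}

\paragraph{Concrete instances.}
SignGD, greedy coordinate descent, and the convex-combination $\ell_1$ steps of~\cite{LMHG} have $\delta_k=0$. The one-hit and two-hit rules of~\cite{LMHG} damp only coordinates whose derivative has just changed sign, so one can take $\delta_k=\|g(y_k)-g(y_{k-1})\|_1$. For $v_k=-\sign(\tilde g_k)$, one can take $\delta_k=2\|\tilde g_k-g(y_k)\|_1$. This covers small gradient errors, and momentum with a fixed parameter initialized at $g(y_0)$. For the face-aware and momentum rules, $\delta_k=O(\sup_j\eta_j)$ while the iterates remain near $x$, so the theorem applies by induction on $k$.

The scaled step $\eta_k=h\|g(y_k)\|_*$, with $\delta_k=0$ and $y_0=x_0$, also converges to $x^\star$ for small $h$ in case (ii). Indeed, the iterates stay in a thin neighborhood of the trajectory, where $x^\star$ is the only critical point. The estimate~\eqref{eq:descent} holds there and gives $g(y_k)\to0$.

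\paragraph{Adaptive methods.}
Full-batch Adam, written coordinatewise and without bias correction, is
\[
\begin{gathered}
m_k=\beta_1m_{k-1}+(1-\beta_1)g_k,\qquad r_k=\beta_2r_{k-1}+(1-\beta_2)g_k^2,\\
y_{k+1}=y_k-\eta\,\frac{m_k}{\sqrt{r_k}+\zeta},
\end{gathered}
\]
where $g_k=g(y_k)$, $m_{-1}=r_{-1}=0$, and $\zeta>0$. RMSprop is the case $\beta_1=0$. Individual velocities can leave the unit cube. We control their averages by an argument of Xie and Li~\cite{XL}.

\begin{corollary}[RMSprop and Adam]\label{cor:adam}
Let $f$, $x_0$, and $x$ be as in Theorem~\ref{thm:main} for the $\ell_\infty$ norm. Fix $0\le\beta_1\le\beta_2<1$ and $T>0$, and start at $y_0=x_0$. If $\eta\to0$, $\zeta\to0$, and $\eta\log(1/\zeta)\to0$, then $\max_{k\eta\le T}|y_k-x(k\eta)|\to0$.
\end{corollary}
\begin{proof}
Fix a coordinate, call its velocity $v_k$, and set $g_k=r_k=0$ for $k<0$. Define
\[
S_k=\zeta^2+r_k,\qquad R_k=\zeta^2+(1-\beta_1)\sum_{j\ge0}\beta_1^jg_{k-j}^2.
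\]
Jensen's inequality gives $v_k^2\le R_k/S_k$. Substituting the recursion for $r_k$ gives
\[
R_k=(1+c)S_k-c\sum_{j\ge1}\pi_jS_{k-j},\qquad
c=\frac{\beta_2-\beta_1}{1-\beta_2},\quad \pi_j=(1-\beta_1)\beta_1^{j-1}.
\]
Thus $v_k^2\le1+c$. The interpolated curves are uniformly Lipschitz, and $\zeta^2\le S_k\le C$ up to time $T$. Since $1-a\le-\log a$ for $a>0$,
\[
v_k^2\le1+c\sum_{j\ge1}\pi_j\log\frac{S_k}{S_{k-j}}.
\]
Over $n$ consecutive indices, this telescopes to $\sum v_k^2\le n+O(\log(1/\zeta))$. By Cauchy--Schwarz, every subsequential limit $y$ has $|\dot y_i|\le1$.

Near a time $t>0$ with $\partial_if(y(t))\ne0$, the averages $m_k$ and $r_k$ converge uniformly to $\partial_if(y)$ and its square. Hence $\dot y_i=-\sign\partial_if(y)$ there. Therefore $y$ solves~\eqref{eq:flow}, and $y=x$.\qed
\end{proof}

\section{Arbitrary Norms on Quadratic Objectives}\label{sec:quad}

For quadratics, the remainder in~\eqref{eq:q} vanishes. This allows a different argument, based on Minty's parametrization of monotone sets~\cite{Minty}. It applies, in particular, to the spectral norm underlying Muon.

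\begin{theorem}[Almost-everywhere uniqueness for every norm]\label{thm:quad}
Let $\|\cdot\|$ be any norm, and let $f(x)=\frac12\ip{Hx}{x}$ with $H$ symmetric and nonsingular. For almost every $x_0$, the trajectory from $x_0$ is unique. If $H$ has a negative eigenvalue, the initial points from which some trajectory converges to $0$ form a null set.
\end{theorem}
\begin{proof}
Choose linear coordinates with $\ip{Hx}{x}=|x^+|^2-|x^-|^2$. Let $z$ be the difference of two trajectories. By~\eqref{eq:q}, $\ip{Hz}{z}$ is nonincreasing, so
\[
|z^+(t)|^2+|z^-(0)|^2\le|z^+(0)|^2+|z^-(t)|^2.
\]
For fixed $t$, the set of pairs $(x(0),x(t))$ is thus a Lipschitz graph over the $d$ coordinates $(x^+(0),x^-(t))$. Apply the area formula to its projection onto $x(0)$. For almost every $x_0$, it shows that the set of attainable points $x(t)$ is at most countable.

The attainable sets of a bounded upper semicontinuous inclusion with nonempty compact convex values are connected, by Kneser's theorem~\cite[Chapter~2]{AC}. A nonempty countable connected subset of $\R^d$ is a point. Taking all rational $t$ proves uniqueness.

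If two trajectories converge to $0$, monotonicity gives $|z^-(0)|\le|z^+(0)|$. Their initial points therefore lie on a Lipschitz graph over $x^+$, which has dimension less than $d$.\qed
\end{proof}

\section{Conclusions}

For polyhedral norms, generic smooth objectives, and almost every initial point, the norm-constrained flow is deterministic. The gradient determines the optimal face, and the Hessian selects the velocity in it. Switches do not accumulate, and bounded trajectories stop at local minimizers. For a given norm, the methods of Section~\ref{sec:alg} all approach this one trajectory as their steps and errors shrink.

The results have three limitations. They do not certify a prescribed nonquadratic objective, and losses with continuous symmetries can fall outside $\mathcal G$. They give no explicit bound on the number of switches or on the admissible step size. Finally, for the spectral norm we prove uniqueness only on quadratics. Its generic nonquadratic flow remains open.

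\begin{thebibliography}{99}
\bibitem{AS} Alexander, J.C., Seidman, T.I.: Sliding modes in intersecting switching surfaces, I: Blending. Houston J. Math. 24 (1998)
\bibitem{AC} Aubin, J.-P., Cellina, A.: Differential Inclusions. Springer (1984)
\bibitem{Balles} Balles, L., Pedregosa, F., Le Roux, N.: The geometry of sign gradient descent. arXiv:2002.08056 (2020)
\bibitem{Bernstein} Bernstein, J., Wang, Y.-X., Azizzadenesheli, K., Anandkumar, A.: signSGD: Compressed optimisation for non-convex problems. ICML (2018)
\bibitem{CV} Colli, P., Visintin, A.: On a class of doubly nonlinear evolution equations. Comm. Partial Differential Equations 15 (1990)
\bibitem{CJ} Colombo, A., Jeffrey, M.R.: Nondeterministic chaos, and the two-fold singularity in piecewise smooth flows. SIAM J. Appl. Dyn. Syst. 10 (2011)
\bibitem{GG} Golubitsky, M., Guillemin, V.: Stable Mappings and Their Singularities. Springer (1973)
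\bibitem{Hastie} Hastie, T., Taylor, J., Tibshirani, R., Walther, G.: Forward stagewise regression and the monotone lasso. Electron. J. Stat. 1 (2007)
\bibitem{Kupka} Kupka, I.A.K.: The ubiquity of Fuller's phenomenon. In: Nonlinear Controllability and Optimal Control. Dekker (1990)
\bibitem{Lee} Lee, J.D., Simchowitz, M., Jordan, M.I., Recht, B.: Gradient descent only converges to minimizers. COLT (2016)
\bibitem{LMHG} Leplat, V., Mayorga, S., Hildebrand, R., Gasnikov, A.: Norm-constrained flows and sign-based optimization: Theory and algorithms. arXiv:2508.18510 (2025)
\bibitem{Ma} Ma, C., Wu, L., E, W.: A qualitative study of the dynamic behavior for adaptive gradient algorithms. Mathematical and Scientific Machine Learning (2022)
\bibitem{MT} Mielke, A., Theil, F.: On rate-independent hysteresis models. NoDEA 11 (2004)
\bibitem{Minty} Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. 29 (1962)
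\bibitem{PS} Pang, J.-S., Shen, J.: Strongly regular differential variational systems. IEEE Trans. Automat. Control 52 (2007)
\bibitem{RQ} Richt\'arik, P., Qian, X.: Broximal gradient descent in general norms: Convergence without Fej\'er monotonicity. arXiv:2611.24645 (2026)
\bibitem{SMK} Swenson, B., Murray, R., Kar, S.: On best-response dynamics in potential games. SIAM J. Control Optim. 56 (2018)
\bibitem{XL} Xie, S., Li, Z.: Implicit bias of AdamW: $\ell_\infty$-norm constrained optimization. ICML (2024)
\end{thebibliography}

\end{document}
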